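# TOTAL VARIATION MINIMIZATION WITH ARBITRARY SHAPE FUNCTIONS: AN ORDER BARRIER FOR CONFORMING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rudin–Osher–Fatemi functional on a cube in dimension $d\ge2$ is minimized over a linear subspace of $BV$ that is chosen independently of the data. The subspace has $k$ arbitrary shape functions on each of $M$ arbitrary convex cells, and $N=kM$. For data bounded by one and a sufficiently large fidelity parameter, the worst-case $L^2$ error is proved to be at least $cN^{-1/(2d)+ck^{-1/d}}$. Lagrange elements satisfy an upper bound of the same form with other constants. Hence no conforming element with a bounded number of shape functions attains the worst-case order $h^{1/2}$ on meshes with $h^{-d}$ convex cells. The optimal order $N^{-1/(2d)}$ can be reached if and only if $k$ is at least of order $(\log N)^d$. The proof shows that a space which approximates flat jumps together with their total variation must approximate plane waves locally with high accuracy.

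**Key words.** total variation, generalized finite elements, lower bounds, strict convergence, high order methods

**AMS subject classifications.** 65N15, 65N30, 41A46, 26B30

## 1. Introduction.

Let $\Omega=(-1/2,1/2)^d$ with $d\ge2$. For $\alpha>0$ and $g\in L^\infty(\Omega)$ we study the approximation of the minimizer $u\in BV(\Omega)\cap L^2(\Omega)$ of

$$E(v)=\|Dv\|+(\alpha/2)\|v-g\|_{L^2(\Omega)}^2,$$

where the total variation $\|Dv\|$ is defined with the Euclidean norm. A conforming method selects a finite-dimensional subspace $X\subset BV(\Omega)\cap L^2(\Omega)$ and computes the minimizer $u_X$ of $E$ in $X$. Its worst-case error is

$$\operatorname{err}(X)=\sup\big\{\|u-u_X\|_{L^2(\Omega)}:\ \|g\|_{L^\infty(\Omega)}\le1\big\}.$$

Bartels [Bar12] analyzed the two simplest choices. For continuous, piecewise affine functions on a square he proved the rate $h^{1/6}$. For piecewise constants he constructed meshes on which a straight jump and its total variation cannot be approximated simultaneously. Yet both spaces approximate bounded functions of bounded variation in $L^2(\Omega)$ with the order $h^{1/2}$. We ask whether a better conforming space recovers this order. One might use anisotropic meshes, discontinuous polynomials, splines, or elements enriched with ridge functions and jumps.

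To cover all of these, we consider any partition of $\Omega$ into at most $M$ convex cells and any space $X$ whose restriction to each cell has dimension at most $k$. The cells need not be shape regular or of comparable size, and the shape functions may change from cell to cell. The total number of shape functions is at most $N=kM$. Our main result is that, for $\alpha\ge\alpha_0(d)$, $M\ge d!$, and $k\ge d+1$,

$$c_\alpha\,N^{-\frac1{2d}+c\,k^{-1/d}}\ \le\ \inf_X\operatorname{err}(X)\ \le\ C_\alpha\,N^{-\frac1{2d}+C\,k^{-1/d}}.\tag{1.1}$$

The infimum runs over all such partitions and spaces. The constants are positive and independent of $M$ and $k$.

For fixed $k$ and $M\sim h^{-d}$, every conforming method thus misses the order $h^{1/2}$ by a power of $h$. The smallest possible loss in the exponent is of order $k^{-1/d}$, and polynomials realize it up to a constant factor. The order $N^{-1/(2d)}$ is attainable precisely when $k\gtrsim(\log N)^d$, which for polynomials means a degree of order $\log N$. The lower bound uses only data that are smooth apart from a jump across the boundary of a smooth convex set. For any given sequence of spaces, one such datum realizes it along a subsequence. The constants $c$ and $C$ in (1.1) differ, so we do not determine the exact exponent for an individual $k$.

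The reason for the barrier is the following. Suppose that $v\in X$ approximates a flat jump with squared $L^2$ error $\varepsilon$ and has nearly the same total variation. Then the tangential derivatives of $v$ are small. Superposing such functions, we approximate plane waves of frequency about $1/\varepsilon$ up to errors that are only a small constant, but that are almost invariant along the wave fronts. The oscillating parts of the errors for different directions are therefore almost orthogonal. They cancel when we average over nearby frequencies, and so $X$ approximates plane waves locally up to a positive power of $\varepsilon$. On the other hand, if $\varepsilon\sim N^{-1/d}$, then $k$ functions on a typical cell cannot approximate these waves better than $\exp(-Ck^{1/d})$.

The model is due to Rudin, Osher, and Fatemi [ROF92]. The estimate of [Bar12] builds on [WL11] and was improved to $h^{1/4}$ in [BNS14]. On Cartesian meshes the operator of [BNS15] diminishes the variation in each coordinate direction, which gives the order $h^{1/2}$ for the anisotropic total variation. In the Euclidean case this order is known for the nonconforming Crouzeix–Raviart method when a Lipschitz continuous dual solution exists [CP20, Bar21]; see [BK22] for weaker assumptions. Our data have smooth dual solutions, so the barrier separates that method from all conforming methods with bounded $k$. Meshes adapted to the datum can do better [BTW22] and are not the subject of (1.1).

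The negative results known to us concern particular discretizations. Besides the example in [Bar12], they include the anisotropic limit of piecewise constants on periodic meshes [CIW23] and an energy error of order $h^{2/3}$ for a standard finite difference scheme [CC23]. The closest analogue of (1.1) comes from the Helmholtz equation. There, pollution cannot be avoided within a class of generalized finite element methods [BS97], while a logarithmically growing degree removes it [MS10].

Several of our tools are borrowed. Superposing half-spaces to form plane waves, and using plane waves to bound linear approximation from below, both occur in [Brn93]. The cancellation described above is an elementary relative of the velocity averaging lemmas of [GLPS88]. The combination of random lattices with a Turán inequality is due to Nazarov [Naz94] and, in several variables, Jaming [Jam07]. The upper bound follows the smoothing and interpolation argument of [WL11, Bar12], with a trigonometric kernel.

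Section 2 collects notation and auxiliary facts. The upper bound is derived in section 3. Section 4 passes from jumps to plane waves and uses no mesh. Section 5 contains the nonapproximation theorem, which is applied to discrete minimizers in section 6. A lemma on exponential sums is proved in Appendix A.

## 2. Preliminaries.

Positive constants $c,C$ depend only on $d$ unless a subscript indicates otherwise. We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ inner product, $B_r(x)$ for an open ball, $B_r=B_r(0)$, and $\operatorname{avg}_U$ for the integral mean over $U$. The orthogonal projection onto $\xi^\perp$ is $\Pi_\xi$, and $\psi_\xi(x)=e^{i\xi\cdot x}$. Standard properties of $BV$ functions can be found in [AFP00].

**2.1. Discrete minimizers.** Strong convexity gives, for every $v\in X$,

$$(\alpha/2)\|u-u_X\|_{L^2(\Omega)}^2\le E(u_X)-E(u)\le E(v)-E(u).\tag{2.1}$$

If $|g|\le1$, truncation shows that $|u|\le1$. Comparison with $v=0$ then yields $\|Du\|\le\alpha/2$ and $\|u-u_X\|_{L^2(\Omega)}\le1$.

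Differentiating $s\mapsto E(su_X)$ at $s=1$, we find $\|Du_X\|=\alpha(g-u_X,u_X)$. The same identity holds for $u$. Subtraction gives

$$\|Du_X\|-\|Du\|=\alpha(g-2u,u_X-u)-\alpha\|u_X-u\|_{L^2(\Omega)}^2.\tag{2.2}$$

**2.2. Local dimension.** Let $M\in\mathbb N$ and $k\ge1$. A finite-dimensional space $X\subset BV(\Omega)\cap L^2(\Omega)$ is *of type* $(M,k)$ if $\Omega$ can be partitioned, up to a null set, into at most $M$ convex cells $T$ such that

$$\sum_T|T|\dim X|_T\le k.\tag{2.3}$$

Since $|\Omega|=1$, this holds if $\dim X|_T\le k$ for all $T$. We prove the lower bounds under the weaker condition (2.3), and we always set $N=kM$.

**2.3. Sets with a flat side.** Let $\rho=1/16$ and $B=B_\rho$. We equip $\Sigma=S^{d-1}\times[-\rho,\rho]$ with its uniform probability measure $\mu$. For $(\nu,t)\in\Sigma$ let $\chi_{\nu,t}$ be the characteristic function of $\{x\cdot\nu>t\}$.

Fix a smooth convex domain $A_0\subset B_{6\rho}$ that coincides with $\{x_d>0\}$ in $B_{3\rho}$. Multiply the gradient of its signed distance function, taken positive inside, by a cutoff function supported close to $\partial A_0$. This gives a field $z_0\in C_0^\infty(B_{7\rho};\mathbb R^d)$ with $|z_0|\le1$ that equals the inner unit normal on $\partial A_0$ and is parallel to the $x_d$-axis in $B_{2\rho}$.

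Given $(\nu,t)\in\Sigma$, we rotate the positive $x_d$-direction onto $\nu$ and translate by $t\nu$. The resulting set $A=A_{\nu,t}$ and field $z=z_{\nu,t}\in C_0^\infty(\Omega;\mathbb R^d)$ satisfy

$$|z|\le1,\qquad(\operatorname{div}z,\chi_A)=-\|D\chi_A\|,\qquad \chi_A=\chi_{\nu,t}\ \text{ and }\ \Pi_\nu z=0\ \text{ in }B.\tag{2.4}$$

The quantities $\|D\chi_A\|$ and $\alpha_0=2\|\operatorname{div}z\|_{L^\infty(\Omega)}$ depend only on $d$.

**2.4. Exponential sums.** The following lemma quantifies the linear independence of plane waves on a cell. It is proved in Appendix A.

LEMMA 2.1 (independence). *Let $P\subset\mathbb R^d$ be bounded and convex with $|P|>0$. Let $R>0$, let $n\ge1$ be an integer, and set $J=(n+1)^d$. There is a set $Z\subset B_R$ of $J$ frequencies such that*

$$\operatorname{avg}_P\Big|\sum_{\zeta\in Z}a_\zeta\psi_\zeta\Big|\ge\kappa\max_{\zeta\in Z}|a_\zeta|\qquad\text{for all }a\in\mathbb C^Z,$$

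*where $\kappa=(c\min\{1,R^d|P|/n^d\})^{dn}$. If $R\operatorname{diam}P\ge4\pi J$, then $Z$ can be chosen so that the estimate holds with $\kappa=c$.*

## 3. Approximation with Lagrange elements.

We divide $\Omega$ into $m^d$ cubes of side length $h=1/m$, and each cube into $d!$ simplices in the standard way. Let $\mathcal S^p(\mathcal T_h)$ be the space of continuous, piecewise polynomial functions of degree at most $p$ on this triangulation.

THEOREM 3.1 (approximation). *For all $\alpha>0$ and all integers $m,p\ge1$ we have*

$$\operatorname{err}\big(\mathcal S^p(\mathcal T_h)\big)^2\le C_\alpha\,(h/p)^{p/(p+2)}.$$

*Consequently, the upper bound in* (1.1) *holds for $M\ge d!$ and $k\ge d+1$.*

*Proof.* Let $|g|\le1$. We extend $u$ by even reflection to a function of period 2 in each variable. This creates no variation on the reflection planes. For $L\ge1$ let $J_L$ be a tensor product Jackson kernel of period 2 and degree at most $L$ in each variable; cf. [DL93, Chapter 7]. It is nonnegative and even in each variable, has integral one, and has first absolute moment at most $C/L$.

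The function $w=J_L*u$ has the same reflection symmetries as $u$. Hence

$$\|\nabla w\|_{L^1(\Omega)}\le\|Du\|,\qquad\|w-u\|_{L^1(\Omega)}\le(C/L)\|Du\|,\qquad|w|\le1,$$

and therefore $E(w)-E(u)\le2\alpha\|w-u\|_{L^1(\Omega)}\le C_\alpha/L$.

By Bernstein's inequality, every partial derivative of $w$ of order $j$ is bounded by $(\pi L)^j$. On an element $T$, the Taylor polynomial $q$ of degree $p$ at a vertex thus satisfies

$$|w-q|\le\frac{(\pi dLh)^{p+1}}{(p+1)!},\qquad|\nabla(w-q)|\le CL\frac{(\pi dLh)^p}{p!}.$$

In barycentric coordinates, the basis functions for the equispaced nodes of $T$ are $\prod_{j=0}^d\binom{p\lambda_j}{b_j}$ with $b_0+\dots+b_d=p$. There are at most $2^{p+d}$ of them. For $0\le b\le p$, the polynomial $s\mapsto\binom sb$ and its derivative are bounded by $e^p$ on $[0,p]$. The nodal interpolation operator $\mathcal I$ therefore maps $C(T)$ to $W^{1,\infty}(T)$ with norm at most $C^p/h$. Using $\mathcal Iq=q$ and $p!\ge(p/e)^p$, we obtain a constant $C_*\ge1$ with

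$$\|w-\mathcal Iw\|_{W^{1,\infty}(\Omega)}\le L\,(C_*Lh/p)^p.$$

For $L=(p/(C_*h))^{p/(p+2)}$ the right-hand side equals $1/L$. If $L\ge1$, then $E(\mathcal Iw)-E(u)\le C_\alpha/L$, and (2.1) proves the estimate. If $L<1$, the estimate follows from $\|u-u_X\|_{L^2(\Omega)}\le1$.

Given $M$ and $k$, take the largest $m$ and $p$ with $d!\,m^d\le M$ and $\binom{p+d}{d}\le k$. Then $p\ge ck^{1/d}$ and $p/h\ge cN^{1/d}$. The error is at most $C_\alpha N^{-1/(2d)+1/(d(p+2))}$, which gives the upper bound in (1.1). ∎

*Remark* 3.1. For $p=1$ the theorem gives the rate $h^{1/6}$ of [Bar12]. We have not optimized it for small degrees, since only the uniformity in $p$ matters for (1.1).

## 4. From jumps to plane waves.

We first show that a function which is close to $\chi_A$, and has little excess variation, is almost constant along the flat side of $A$.

LEMMA 4.1 (tangential variation). *There is a constant $C_0\ge1$ with the following property. Let $0<\varepsilon\le1$ and $A=A_{\nu,t}$, and let $v\in BV(\Omega)\cap L^2(\Omega)$ satisfy*

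$$\|v-\chi_A\|_{L^2(\Omega)}+\big(\|Dv\|-\|D\chi_A\|\big)_+<\varepsilon^{1/2}.$$

*Then*

$$\|v-\chi_{\nu,t}\|_{L^2(B)}^2<\varepsilon,\qquad|\Pi_\nu Dv|(B)<C_0\varepsilon^{1/4}.\tag{4.1}$$

*Proof.* The first estimate is immediate. Write $Dv=n_v|Dv|$ with $|n_v|=1$. By (2.4),

$$\int_\Omega(1-z\cdot n_v)\,\mathrm d|Dv|=\|Dv\|-\|D\chi_A\|+(\operatorname{div}z,v-\chi_A)\le C\varepsilon^{1/2}.$$

The integrand is nonnegative. In $B$ it is at least $1-|\nu\cdot n_v|\ge|\Pi_\nu n_v|^2/2$. Since $\|Dv\|\le C$, the Cauchy–Schwarz inequality gives the second estimate. ∎

Let $Q_0$ be the open cube of side length $\rho/\sqrt d$ centered at the origin, so that $2Q_0\subset B$. We fix

$$\gamma=2^{-d-5},\qquad\beta=\frac{\gamma\,|Q_0|}{2^{d+3}(4d+2)}.$$

For a finite-dimensional space $X\subset BV(\Omega)\cap L^2(\Omega)$ and $0<\varepsilon\le1$, let $G_\varepsilon\subset\Sigma$ be the set of parameters for which some $v\in X$ satisfies (4.1). For fixed $v$, both left-hand sides in (4.1) are continuous in $(\nu,t)$, so $G_\varepsilon$ is relatively open. We say that $X$ *resolves jumps at scale* $\varepsilon$ if $\mu(G_\varepsilon)>1-\beta$.

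We denote by $Y$ the complex linear span of $X$ and the constant function 1, and we define $\eta,\omega>0$ by

$$\eta^{10}=C_0\varepsilon^{1/4},\qquad\omega=\beta/\varepsilon.\tag{4.2}$$

In particular, $\varepsilon\le\eta^{40}$.

LEMMA 4.2 (superposition). *If $X$ resolves jumps at scale $\varepsilon$, then there is a Borel family $v_\xi=\psi_\xi(1+f_\xi)\in Y$, $\xi\ne0$, bounded for bounded $\xi$, such that*

$$\operatorname{avg}_{\xi\in B_R}\|f_\xi\|_{L^2(B)}^2\le2d\varepsilon R+2\beta\qquad\text{for all }R>0.\tag{4.3}$$

*Moreover, whenever $y\perp\xi$ and $U,\,U+y\subset B$, we have*

$$\|f_\xi(\cdot+y)-f_\xi\|_{L^1(U)}\le\eta^{10}|\xi||y|.\tag{4.4}$$

*Proof.* Choose a compact set $G\subset G_\varepsilon$ with $\mu(G)>1-\beta$. Since $\chi_{\nu,\rho}=0$ in $B$, we may assume that $G$ contains $S^{d-1}\times\{\rho\}$. By compactness, finitely many functions suffice to satisfy (4.1) on all of $G$. We can thus select them by a Borel map $(\nu,t)\mapsto v_{\nu,t}$ on $G$ with finite range.

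For $(\nu,t)\in\Sigma$ let $t'$ be the smallest element of $G_\nu=\{r:(\nu,r)\in G\}$ with $t'\ge t$. It is lower semicontinuous in $(\nu,t)$ and nondecreasing in $t$. For $s>0$ we set

$$v_{s\nu}=e^{-is\rho}+is\int_{-\rho}^\rho e^{ist}v_{\nu,t'}\,\mathrm dt,\qquad w_{s\nu}=e^{-is\rho}+is\int_{-\rho}^\rho e^{ist}\chi_{\nu,t'}\,\mathrm dt.$$

For $x\in B$, the set $\{t:t'<x\cdot\nu\}$ is a possibly empty interval from $-\rho$ to some $b$, and $w_{s\nu}(x)=e^{isb}$. If $x\cdot\nu$ is a limit of smaller points of $G_\nu$, then $b=x\cdot\nu$. All but countably many points of $G_\nu$ are such limits. Hence $w_{s\nu}=\psi_{s\nu}$ at almost every $x\in B$ with $x\cdot\nu\in G_\nu$, and

$$\operatorname{avg}_{\nu\in S^{d-1}}\|w_{s\nu}-\psi_{s\nu}\|_{L^2(B)}^2\le4(2\rho)^d\beta\le\beta.$$

Plancherel's identity in the variable $t$ gives

$$\int_0^\infty s^{-2}\|v_{s\nu}-w_{s\nu}\|_{L^2(B)}^2\,\mathrm ds\le2\pi\int_{-\rho}^\rho\|v_{\nu,t'}-\chi_{\nu,t'}\|_{L^2(B)}^2\,\mathrm dt\le4\pi\rho\varepsilon\le\varepsilon.$$

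In polar coordinates this yields $\operatorname{avg}_{\xi\in B_R}\|v_\xi-w_\xi\|_{L^2(B)}^2\le d\varepsilon R$, and (4.3) follows.

Let $y\perp\nu$. Since $B$ is convex, (4.1) implies $\|v_{\nu,t'}(\cdot+y)-v_{\nu,t'}\|_{L^1(U)}\le\eta^{10}|y|$. Integrating over $t$ and using $\psi_{s\nu}(\cdot+y)=\psi_{s\nu}$, we obtain (4.4). ∎

For frequencies of size $\omega$, the bound (4.3) is only a small constant. The next proposition is the central step. It reduces the error to $C\eta$ on cubes that are about $1/\eta$ wavelengths wide.

PROPOSITION 4.1 (superapproximation). *There are constants $\eta_0,C_1>0$ with the following property. Suppose that $X$ resolves jumps at scale $\varepsilon$ and that $\eta\le\eta_0$. Let $\mathcal Q$ be a partition of $Q_0$ into congruent cubes whose side length $\ell$ satisfies $1\le\eta\omega\ell\le2$. If $Q\in\mathcal Q$ and $\xi_0\in B_\omega$ are chosen uniformly and independently, then with probability at least $1-\gamma$ we have*

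$$\min_{v\in Y}\ \operatorname{avg}_Q|\psi_{\xi_0}-v|\le C_1\eta.\tag{4.5}$$

*Proof.* Since $1/(\eta\omega)\le C\eta^{39}$, such a partition exists if $\eta_0<1$ is small. Let $\widetilde f_\xi$ be the composition of $f_\xi$ with the nearest point projection of $\mathbb C$ onto the closed disk of radius $1/\eta$ about 0. Then (4.4) also holds for $\widetilde f_\xi$, and

$$|\widetilde f_\xi|\le\min\{|f_\xi|,1/\eta\},\qquad|f_\xi-\widetilde f_\xi|\le\eta|f_\xi|^2.$$

Set $\sigma=\eta^2\omega$. For $\xi_0\in B_\omega$ we define

$$F=\operatorname{avg}_{\xi\in B_\sigma(\xi_0)}\widetilde f_\xi,\qquad S=\operatorname{avg}_{\xi\in B_\sigma(\xi_0)}|f_\xi|^2,$$

and denote their means over $Q$ by $F_Q$ and $S_Q$. All frequencies that occur lie in $B_{2\omega}$.

*Step 1: almost orthogonality.* Write $\Delta_yf=f(\cdot+y)-f$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(Q_0;\mathbb C)$. Let $|y|\le\sqrt d\,\ell$, and let $\xi,\xi'\in B_{2\omega}\setminus\{0\}$ enclose an angle whose sine is at least $\eta^6$. We claim that

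$$|\langle\Delta_y\widetilde f_\xi,\Delta_y\widetilde f_{\xi'}\rangle|\le C\eta^2.\tag{4.6}$$

With $\nu=\xi/|\xi|$, set $y'=(y\cdot\nu)\,\Pi_{\xi'}\nu/|\Pi_{\xi'}\nu|^2$. Then

$$y'\perp\xi',\qquad y-y'\perp\xi,\qquad|y|+|y'|\le C\eta^{-7}/\omega\le C\eta^{33}.$$

For small $\eta_0$, all translates of $Q_0$ used below therefore lie in $B$. Put $H=\Delta_y\widetilde f_{\xi'}$, so that $|H|\le2/\eta$. We apply (4.4) to $\widetilde f_\xi$ with the shift $y-y'$, and to $\widetilde f_{\xi'}$ with the shift $-y'$. This gives

$$\|\Delta_y\widetilde f_\xi-\Delta_{y'}\widetilde f_\xi\|_{L^1(Q_0)}\le C\eta^3,\qquad\|\Delta_{-y'}H\|_{L^1(Q_0)}\le C\eta^3.$$

The symmetric difference of $Q_0$ and $Q_0+y'$ has volume at most $C|y'|$. A change of variables thus shows that

$$|\langle\Delta_{y'}\widetilde f_\xi,H\rangle-\langle\widetilde f_\xi,\Delta_{-y'}H\rangle|\le C\eta^{-2}|y'|\le C\eta^2.$$

These three estimates, together with the pointwise bounds on $\widetilde f_\xi$ and $H$, prove (4.6).

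*Step 2: the oscillation of $F$.* Fix $\xi\ne0$. Any $\xi'\in B_{2\omega}$ that violates the angle condition lies within distance $2\omega\eta^6$ of the line $\mathbb R\xi$. Since $d\ge2$, such points fill at most a fraction $C\omega\eta^6/\sigma=C\eta^4$ of $B_\sigma(\xi_0)$. For them we bound the inner product in (4.6) by $4\eta^{-2}$. Averaging over $\xi,\xi'\in B_\sigma(\xi_0)$ gives $\|\Delta_yF\|_{L^2(Q_0)}^2\le C\eta^2$. Hence, for every $\xi_0\in B_\omega$,

$$\sum_{Q\in\mathcal Q}\int_Q|F-F_Q|\,\mathrm dx\le\ell^{-d}\int_{|y|\le\sqrt d\,\ell}\|\Delta_yF\|_{L^1(Q_0)}\,\mathrm dy\le C\eta.$$

By (4.3) with $R=2\omega$, the mean of $S_Q$ over all pairs $(Q,\xi_0)$ is at most $2^d(4d+2)\beta/|Q_0|=\gamma/8$. Two applications of Markov's inequality show that, with probability at least $1-\gamma$,

$$\operatorname{avg}_Q|F-F_Q|\le C\eta\qquad\text{and}\qquad S_Q\le1/4.\tag{4.7}$$

*Step 3: the approximant.* Assume (4.7), and let $x_Q$ be the center of $Q$. The function

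$$v=\operatorname{avg}_{\xi\in B_\sigma(\xi_0)}e^{-i(\xi-\xi_0)\cdot x_Q}\,v_\xi$$

belongs to $Y$ and satisfies

$$v(x)=\psi_{\xi_0}(x)\operatorname{avg}_{\xi\in B_\sigma(\xi_0)}e^{i(\xi-\xi_0)\cdot(x-x_Q)}\big(1+f_\xi(x)\big).$$

For $x\in Q$, the exponential under the average differs from 1 by at most $C\sigma\ell\le C\eta$. Therefore

$$|v-(1+F_Q)\psi_{\xi_0}|\le C\eta(1+S)+|F-F_Q|\qquad\text{in }Q.$$

Since $|F_Q|\le S_Q^{1/2}\le1/2$, the function $v/(1+F_Q)\in Y$ proves (4.5). ∎

## 5. Approximation with arbitrary shape functions.

Let $X$ be of type $(M,k)$ and set $K=1+8k/|Q_0|$. We call a cell $T$ *ordinary* if $\dim_{\mathbb C}Y|_T\le K$. By (2.3), the other cells have total volume at most $|Q_0|/8$. We begin with the bound that follows from counting dimensions.

LEMMA 5.1 (width). *There is a constant $c_0>0$ such that $\varepsilon\ge c_0N^{-1/d}$ whenever a space of type $(M,k)$ resolves jumps at scale $\varepsilon$.*

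*Proof.* Let $U$ be the part of $Q_0$ covered by ordinary cells, and let $(\varphi_j)$ be an orthonormal basis of $Y|_U$ in $L^2(U)$. It has at most $KM\le CN$ elements. The distance from $\psi_\xi$ to $Y|_U$ is at most $\|f_\xi\|_{L^2(B)}$, so

$$\tfrac78|Q_0|\le\|\psi_\xi\|_{L^2(U)}^2\le\sum_j\Big|\int_U\psi_\xi\overline{\varphi_j}\,\mathrm dx\Big|^2+\|f_\xi\|_{L^2(B)}^2.$$

By Plancherel's identity, each term of the sum has integral $(2\pi)^d$ over $\xi\in\mathbb R^d$. Averaging over $B_R$ and using (4.3), we find

$$\tfrac78|Q_0|\le CNR^{-d}+2d\varepsilon R+2\beta.$$

We have $2\beta\le|Q_0|/4$. Choosing $R$ with $CNR^{-d}=|Q_0|/4$ proves the lemma. ∎

The next theorem is a quantitative counterpart of [Bar12, Example 4.1] that holds for every space of type $(M,k)$.

THEOREM 5.1 (nonapproximation). *For every space $X$ of type $(M,k)$ there is a closed set $\Sigma_X\subset\Sigma$ with $\mu(\Sigma_X)\ge\beta$ such that*

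$$\|v-\chi_A\|_{L^2(\Omega)}+\big(\|Dv\|-\|D\chi_A\|\big)_+\ \ge\ c\,N^{-\frac1{2d}+ck^{-1/d}}$$

*for all $v\in X$ and all $A=A_{\nu,t}$ with $(\nu,t)\in\Sigma_X$.*

*Proof.* Suppose that $X$ resolves jumps at a scale $\varepsilon\le1$. We set

$$W=2\varepsilon N^{1/d}/c_0,\qquad n=\lceil(2K+2)^{1/d}\rceil,\qquad J=(n+1)^d.$$

Then $W\ge2$ by Lemma 5.1. Moreover, $n\le Ck^{1/d}$ and $2K+2\le J\le2^{dn}\le W^{dn}$. The main task is to show that

$$\eta\ge W^{-Cn}.\tag{5.1}$$

This is clear if $\eta>\min\{\eta_0,(128\pi dJ)^{-1}\}$. We therefore assume the opposite and take the partition $\mathcal Q$ of Proposition 4.1.

*Step 1: choice of a piece.* We call the convex sets $P=T\cap Q$ of positive volume, with $T$ a cell and $Q\in\mathcal Q$, *pieces*. A frequency $\xi\in B_\omega$ is *admissible* for $P$ if

$$\min_{v\in Y}\ \operatorname{avg}_P|\psi_\xi-v|\le C_1\eta/\gamma.$$

We claim that some piece has the following three properties:

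(a) its inadmissible frequencies have measure at most $|B_{\omega/2}|/2$;

(b) $\dim_{\mathbb C}Y|_P\le K$;

(c) $|P|\ge2^{-d-3}|Q_0|/M$ or $\operatorname{diam}P\ge\ell/(16d)$.

To see this, choose $x\in Q_0$ uniformly and let $P$ be the piece that contains it.

If $(Q,\xi)$ satisfies (4.5), then the pieces of $Q$ for which $\xi$ is inadmissible have total volume at most $\gamma|Q|$. An independent, uniformly chosen $\xi\in B_\omega$ is therefore inadmissible for $P$ with probability at most $2\gamma$. By Markov's inequality, (a) fails with probability at most $2^{d+2}\gamma=1/8$.

Property (b) holds in ordinary cells, so it fails with probability at most $1/8$.

For (c), note that a cell with $\operatorname{diam}T\le\ell$ has at most $2^d$ pieces. The pieces of such cells that violate (c) thus have total volume at most $|Q_0|/8$. If $x$ lies in a cell with $\operatorname{diam}T>\ell$, then by convexity $T$ contains a segment of length $\ell/2$ that starts at $x$. In this case (c) holds unless $x$ is within distance $\ell/(16d)$ of the boundary of its cube, which happens with probability at most $1/8$.

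These probabilities add up to at most $1/2$, which proves the claim.

*Step 2: linear dependence.* We apply Lemma 2.1 to this piece with $R=\omega/2$. If the first alternative in (c) holds, then

$$R^d|P|/n^d\ge c/(\varepsilon^dkM)\ge cW^{-d}.$$

If the second holds, then $R\operatorname{diam}P\ge(32d\eta)^{-1}\ge4\pi J$. Since $W\ge2$, in both cases we obtain a set $Z\subset B_{\omega/2}$ of $J$ frequencies with $\kappa\ge W^{-Cn}$.

Let $\xi_*$ be uniformly distributed in $B_{\omega/2}$. By (a), each point $\xi_*+\zeta$ with $\zeta\in Z$ is admissible with probability at least $1/2$. For some $\xi_*$, the set $\xi_*+Z$ therefore contains at least $J/2\ge K+1$ admissible frequencies.

We select $r=\dim_{\mathbb C}Y|_P+1$ of them, say $\xi_1,\dots,\xi_r$, together with corresponding approximants $v_1,\dots,v_r\in Y$. There are coefficients with $\max_j|a_j|=1$ and $\sum_ja_jv_j=0$ in $P$. Multiplication by $\psi_{\xi_*}$ does not change the modulus of an exponential sum. Hence

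$$W^{-Cn}\le\operatorname{avg}_P\Big|\sum_ja_j\psi_{\xi_j}\Big|=\operatorname{avg}_P\Big|\sum_ja_j(\psi_{\xi_j}-v_j)\Big|\le JC_1\eta/\gamma.$$

Since $J\le W^{dn}$, this proves (5.1).

*Step 3: conclusion.* By (4.2) and (5.1) we have $\varepsilon\ge W^{-Cn}$, with a larger constant $C$. Thus $N^{1/d}=c_0W/(2\varepsilon)\le W^{Cn}$, which gives $W\ge N^{ck^{-1/d}}$. We have shown that every scale $\varepsilon\le1$ at which $X$ resolves jumps satisfies

$$\varepsilon\ge c\,N^{-\frac1d+ck^{-1/d}}.$$

We may take $c\le1/d$, so that the right-hand side is at most one. Now let $\varepsilon$ be half of the right-hand side. Then $X$ does not resolve jumps at this scale, so the closed set $\Sigma_X=\Sigma\setminus G_\varepsilon$ has measure at least $\beta$. By Lemma 4.1, the expression in the theorem is at least $\varepsilon^{1/2}$ for all parameters in $\Sigma_X$ and all $v\in X$. ∎

*Remark* 5.1. Let $k$ be fixed and $M\sim h^{-d}$. The theorem excludes any family of maps into spaces of type $(M,k)$, linear or not, that does not increase the Euclidean total variation and approximates the functions $\chi_{A_{\nu,t}}$ uniformly with $L^2$ error $O(h^{1/2})$. In this sense the operator of [BNS15] has no isotropic analogue.

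## 6. Lower bounds for discrete minimizers.

With $A$, $z$, and $\alpha_0$ from section 2.3 we define

$$g_{\nu,t}=\tfrac12\chi_A-\alpha^{-1}\operatorname{div}z.$$

These functions are smooth apart from the jump across $\partial A$. For $\alpha\ge\alpha_0$ they satisfy $|g_{\nu,t}|\le1$.

THEOREM 6.1 (order barrier). *Let $\alpha\ge\alpha_0$ and let $X$ be of type $(M,k)$. For every datum $g_{\nu,t}$ with $(\nu,t)\in\Sigma_X$ we have*

$$\|u-u_X\|_{L^2(\Omega)}\ \ge\ \frac{c}{1+\alpha}\,N^{-\frac1{2d}+ck^{-1/d}}.\tag{6.1}$$

*In particular, the lower bound in* (1.1) *holds. Given any sequence of spaces $X_j$ of types $(M_j,k_j)$, there is a single datum $g_{\nu,t}$ for which the corresponding bound* (6.1) *holds for infinitely many $j$.*

*Proof.* Let $g=g_{\nu,t}$ and $u=\chi_A/2$, so that $\alpha(u-g)=\operatorname{div}z$. By (2.4), every $v\in BV(\Omega)\cap L^2(\Omega)$ satisfies

$$E(v)-E(u)=\|Dv\|+(\operatorname{div}z,v)+(\alpha/2)\|v-u\|_{L^2(\Omega)}^2\ge0.$$

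Hence $u$ is the exact minimizer. Since $|g-2u|\le1$, identity (2.2) gives

$$\|Du_X\|-\|Du\|\le\alpha\|u-u_X\|_{L^2(\Omega)}.$$

Theorem 5.1 with $v=2u_X$ now proves (6.1). Finally, each set $\Sigma_{X_j}$ has measure at least $\beta$. The same is then true of $\bigcap_{m}\bigcup_{j\ge m}\Sigma_{X_j}$, and any parameter in this set proves the last assertion. ∎

COROLLARY 6.1 (threshold). *Let $\alpha\ge\alpha_0$, $M_j\ge d!$, $k_j\ge d+1$, and $N_j=k_jM_j\to\infty$. Spaces $X_j$ of types $(M_j,k_j)$ with $\operatorname{err}(X_j)=O(N_j^{-1/(2d)})$ exist if and only if*

$$\liminf_{j\to\infty}\ k_j/(\log N_j)^d>0.$$

*In that case Lagrange elements on uniform triangulations have this property.*

*Proof.* By Theorems 3.1 and 6.1, such spaces exist exactly when $k_j^{-1/d}\log N_j$ is bounded. ∎

The averaged condition (2.3) also gives a statement that involves no mesh. It applies to splines, partition of unity spaces, and compactly supported radial basis functions.

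COROLLARY 6.2 (supports). *Let $\alpha\ge\alpha_0$, $0<h\le1$, and $1\le L\le1/h$. If $X$ is spanned by at most $h^{-d}$ functions in $BV(\Omega)\cap L^2(\Omega)$ whose supports have diameter at most $Lh$, then*

$$\operatorname{err}(X)\ge c_\alpha\,h^{1/2-c/L}.$$

*For such spaces, the order $h^{1/2}$ therefore requires that $L$ grow at least proportionally to $|\log h|$.*

*Proof.* Divide $\Omega$ into $M=\lceil1/(Lh)\rceil^d$ congruent cubes. Each support meets cubes of total volume at most $(3Lh)^d$. Thus (2.3) holds with $k=(3L)^d$, and $(3/h)^d\le N\le(6/h)^d$. Theorem 6.1 gives the assertion. ∎

*Remark* 6.1. (i) Some lower bound on $\alpha$ is necessary. For small $\alpha$ and $|g|\le1$, the Poincaré inequality implies that $u$ is the mean value of $g$. Every space that contains the constants is then exact.

(ii) The lower bound also holds for the second functional considered in [Bar12],

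$$E'(v)=\|Dv\|+(\lambda/2)\|v-g\|_{-1}^2,\qquad\lambda>0,$$

when it is minimized, with the exact negative norm, over a space $X$ of type $(M,k)$ whose elements have mean zero. Take $u=\chi_A-|A|$ and $g=u+\lambda^{-1}\Delta\operatorname{div}z$. These data are uniformly bounded for fixed $\lambda$. The inverse of the negative Neumann Laplacian maps $\lambda(u-g)$ to $\operatorname{div}z$, so $u$ minimizes $E'$ by the calculation in Theorem 6.1. Identity (2.2), written in the $H^{-1}$ inner product, gives $\|Du_X\|-\|Du\|\le C_\lambda\|u-u_X\|_{L^2(\Omega)}$. We apply Theorem 5.1 to $u_X+|A|$ in the space $X+\mathbb R$, which is of type $(M,2k)$. This yields

$$\|u-u_X\|_{L^2(\Omega)}\ge c_\lambda N^{-\frac1{2d}+ck^{-1/d}}$$

for a set of parameters of measure at least $\beta$. We do not claim a matching upper bound for $E'$.

## Appendix A. Exponential sums.

We use the following case of the Turán–Nazarov inequality [Naz94]. There is an absolute constant $C$ such that

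$$\sup_{[0,1]}|q|\le(C/|S|)^n\sup_S|q|$$

for every $q(x)=\sum_{j=0}^na_je^{2\pi ijx}$ and every measurable $S\subset[0,1]$ with $|S|>0$. Consequently, for $n\ge1$ and $s>0$ the set $\{|q|<s^n\sup|q|\}\subset[0,1]$ has measure at most $Cs$.

Now let $q$ be a trigonometric polynomial on $\mathbb R^d/\mathbb Z^d$ with spectrum in $\{0,\dots,n\}^d$. Start at a maximum point of $|q|$ and replace its coordinates, one after another, by independent uniform random variables. In each step, the probability that $|q|$ falls below $s^n$ times its previous value is at most $Cs$. Hence

$$\big|\{x\in[0,1]^d:|q(x)|<s^{dn}\sup|q|\}\big|\le Cs.\tag{A.1}$$

*Proof of Lemma* 2.1. We first find a lattice modulo which $P$ overlaps itself little, using the averaging argument of [Naz94, Jam07]. The function $\phi(y)=|P\cap(P+y)|$ has integral $|P|^2$. Given $L>0$, choose $\lambda\in[L,2L]$ and $O\in SO(d)$ uniformly and independently. For $m\in\mathbb Z^d\setminus\{0\}$, the vector $\lambda Om$ has a density that is bounded by $C(L|m|)^{-d}$ and supported in $\{L|m|\le|y|\le2L|m|\}$. The sums $\sum_{r/2\le|m|\le r}|m|^{-d}$ are bounded uniformly in $r>0$. Therefore

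$$\mathbb E\sum_{m\ne0}\phi(\lambda Om)\le C_2L^{-d}|P|^2.$$

We take $L=\max\{(2C_2|P|)^{1/d},\,7\sqrt d\,n/R\}$ and fix $\lambda$ and $O$ for which the sum is at most $|P|/2$. The set

$$P'=P\setminus\bigcup_{m\ne0}(P+\lambda Om)$$

has volume at least $|P|/2$ and is mapped injectively into the torus $\mathbb R^d/(\lambda O\mathbb Z^d)$. Its image has relative measure

$$\delta\ge\frac{|P|}{2(2L)^d}\ge c\min\{1,R^d|P|/n^d\}.$$

Let $Z=(2\pi/\lambda)\,O\{0,\dots,n\}^d$, which is contained in $B_R$. The sum $q=\sum_{\zeta\in Z}a_\zeta\psi_\zeta$ is a function on this torus, and $\sup|q|\ge\max|a_\zeta|$. By (A.1) with $s$ a small multiple of $\delta$, we have $|q|\ge(c\delta)^{dn}\max|a_\zeta|$ on at least half of $P'$. This proves the first assertion.

For the second assertion let $D=\operatorname{diam}P$, and let $\tau$ be a unit vector along a diameter of $\overline P$. The values of $x\cdot\tau$ on $\overline P$ fill an interval of length $D$. Some section of $\overline P$ perpendicular to $\tau$ has $(d-1)$-dimensional measure at least $|P|/D$. Contracting this section toward the two endpoints of the diameter shows that every section over the middle half of the interval has measure at least $4^{1-d}|P|/D$.

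Take $Z=\{4\pi j\tau/D:0\le j<J\}$, which lies in $B_R$ by assumption. The corresponding sum $q$ depends only on $x\cdot\tau$, and the middle half of the interval is a full period. The mean of $|q|$ over a period is at least $\max|a_\zeta|$. Thus $\operatorname{avg}_P|q|\ge\frac12\,4^{1-d}\max|a_\zeta|$. ∎
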